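\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\theoremstyle{plain}
\newtheorem{myprop}[mydef]{Proposition}
\newtheorem{mythm}[mydef]{Theorem}
\newtheorem{mylemma}[mydef]{Lemma}
\newtheorem{mycor}[mydef]{Corollary}
\theoremstyle{remark}
\newtheorem{myremark}[mydef]{Remark}
\numberwithin{equation}{section}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\thom}{\tau_{\mathrm{hom}}}
\newcommand{\tbal}{\tau_{\mathrm{bal}}}
\newcommand{\tcon}{\tau_{\mathrm{con}}}

\begin{document}

\title{Worst-Case Ergodicity Exponents for\\
$\gamma$-Balanced Perturbations of a Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Allan and Cohen solve ergodic backward stochastic difference equations using an
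ergodicity estimate which is uniform over transition matrices $B\geq\gamma A$,
where $A$ is uniformly ergodic. We find the power of $1/\gamma$ which such an
estimate must lose as $\gamma\to0$, for the worst $A$ on $N$ states. For
time-dependent perturbations the exponent is $N^2/8+O(N)$ if
$\gamma A\leq B_t\leq\gamma^{-1}A$, and $N^2/2+O(N)$ if only $B_t\geq\gamma A$.
The first of these also gives the worst-case size of solutions for time-periodic
$\gamma$-balanced drivers of unrestricted period. Without time dependence the
exponent is exactly $N-1$, and it bounds the convergence time of the finite
horizon equation for every time-independent Markovian $\gamma$-balanced driver,
with no convexity assumption.
\end{abstract}

\section{Introducing Ergodicity Exponents}

\subsection{Introduction}

Ergodic Backward Stochastic Differential Equations (Ergodic BSDEs) were
introduced by Fuhrman, Hu and Tessitore \cite{FHT} to treat control problems with
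an average cost. Cohen and Hu \cite{CH} developed them for continuous time Markov
chains. Allan and Cohen \cite{AC} did so in discrete time, where the equation
reads
\begin{equation}\label{eq:EBSDE}
Y_T=Y_t-\sum_{t\leq u<T}\big(f(X_u,Z_u)-\lambda\big)
+\sum_{t\leq u<T}Z_u^{\ast}(X_{u+1}-AX_u)
\end{equation}
for a uniformly ergodic chain $X$ on $N$ states with transition matrix $A$. Their
existence proof rests on \cite[Theorem 3.5]{AC}: all transition matrices
$B\geq\gamma A$ share constants of ergodicity which depend only on $A$ and
$\gamma$. They point out that time dependence takes one outside this estimate,
and that their control results nevertheless extend to periodic data
\cite[Remarks 4.2 and 5.3]{AC}. Periodic equations in continuous time are studied
by Cohen and Fedyashov \cite{CF} and by Lin, Lise and Touzi \cite{LLT}.

This paper asks how good the constants of ergodicity can be made. Doeblin's
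argument, with the bound of Akelbek and Kirkland \cite{AK} on the scrambling
index, shows that the perturbed chain forgets its starting point within
$O(\gamma^{-N^2/2-O(N)})$ steps, whether or not $B$ varies in time. In several
settings a linear exponent is known to suffice. Coles and Pavlov \cite{CP}
recently bounded the mixing time of a single primitive matrix with least positive
entry $a$ by $O(N^4a^{-12N}\log(1/a))$. Saloff-Coste and Z\'u\~niga, who pose the
general problem of quantifying time-dependent perturbations, obtain the exponent
$N-1$ for uniformly lazy chains \cite[Problem 4.1 and Proposition 2.13]{SZ}.
Akian, Gaubert, Naepels and Terver \cite{AGNT} obtain an exponent of at most $N$
for unichain games, after damping the dynamics to make them lazy. Estimates for
undamped dynamic programming, such as those of Federgruen, Schweitzer and Tijms
\cite{FST} and Mustafin, Olshevsky and Paschalidis \cite{MOP}, use blocks of
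quadratic length.

We show that time dependence forces a quadratic exponent, and we find its leading
constant. For the two-sided perturbations which arise from $\gamma$-balanced
drivers, the constant is $1/8$, a quarter of that given by the scrambling index.
For a fixed transition graph, we know of no earlier superlinear lower bound, and
of no earlier improvement on the constant $1/2$.

Section 2 constructs the examples. One of them shows that, for any fixed
$\gamma<1$, a periodic perturbation of a simple random walk on a digraph can
remember its starting point for $e^{c(\gamma)N^2}$ steps. Section 3 proves the
matching upper bound $N^2/8+O(N)$. In Section 4 we transfer these results to
periodic Ergodic BSDEs, and show that a nonlinear driver which does not depend on
time has exponent at most $N-1$.

\subsection{Merging times}

We keep the conventions of \cite{AC}. States are identified with the basis
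vectors of $\Reals^N$, where $N\geq2$, and $[\,\cdot\,]^{\ast}$ denotes
transposition. The columns of a transition matrix are probability vectors, so
$y^{\ast}Bx$ is the probability of a jump from $x$ to $y$. In examples we label
the states by integers. Vectors are also viewed as functions of the state, with
span $\spn(z):=\max z-\min z$.

The matrix $A$ is always \textit{uniformly ergodic}, that is, it has a single
closed class and this class is aperiodic. Its least positive entry is denoted by
$a$. For $\gamma\in(0,1)$ and a transition matrix $B$, write $B\succeq_\gamma A$
if $B\geq\gamma A$ entrywise, and $B\sim_\gamma A$ if also $A\geq\gamma B$.

Let $\delta(Q):=\max_{x,y}\|Qx-Qy\|_{TV}\in[0,1]$ be Dobrushin's coefficient. It
is the least constant for which $\spn(Q^{\ast}z)\leq\delta(Q)\spn(z)$ for all
$z$, and hence is submultiplicative.

\begin{mydef}
The \textit{merging time} of a family of sequences $(B_t)_{t\geq0}$ is the least
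$n$ such that $\delta(B_{n-1}\cdots B_0)\leq1/2$ for every sequence in the
family. We denote it by
\begin{itemize}
\item $\thom(A,\gamma)$ for the constant sequences with $B\succeq_\gamma A$,
\item $\tbal(A,\gamma)$ for all sequences with $B_t\sim_\gamma A$,
\item $\tcon(A,\gamma)$ for all sequences with $B_t\succeq_\gamma A$.
\end{itemize}
In each case the \textit{ergodicity exponent} is
$$k_{\bullet}(N):=\sup_A\ \limsup_{\gamma\to0}
\frac{\log\tau_{\bullet}(A,\gamma)}{\log(1/\gamma)},$$
the supremum being over uniformly ergodic matrices on $N$ states.
\end{mydef}

A uniform estimate $\delta(B_{n-1}\cdots B_0)\leq Re^{-\rho n}$ implies
$\tau\leq\lceil\rho^{-1}\log2R\rceil$. Conversely, the estimate holds with $R=2$
and $\rho=\tau^{-1}\log2$. Thus $\tau$ measures the best available constants of
ergodicity. From now on, constants implied by $O(\cdot)$ are absolute unless a
subscript says otherwise.

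\begin{mythm}\label{Main}
The ergodicity exponents satisfy
$$k_{\mathrm{hom}}(N)=N-1,\qquad
k_{\mathrm{bal}}(N)=\frac{N^2}{8}+O(N),\qquad
k_{\mathrm{con}}(N)=\frac{N^2}{2}+O(N).$$
\end{mythm}

The three lower bounds are proved in Section 2. The upper bounds are
Corollary~\ref{HomUpper}, Theorem~\ref{BalUpper} and Corollary~\ref{ConUpper}
respectively.

\subsection{Walks and the scrambling index}

The digraph of $A$ has an edge $x\to y$ when $y^{\ast}Ax>0$. Walks may repeat
vertices, while paths and cycles may not, and $|W|$ is the number of steps of a
walk $W$. The \textit{girth} is the least length of a cycle. A digraph is
\textit{primitive} if it is strongly connected and its cycle lengths have
greatest common divisor $1$. The closed class of $A$ is primitive. We use the
main theorem of \cite{AK} in the following slightly weakened form.

\begin{mythm}[Akelbek and Kirkland]\label{AKthm}
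In a primitive digraph with $N$ vertices and girth $p$, any two vertices have
walks of the same length, at most $Np/2+N$, to a common vertex.
\end{mythm}

\begin{mylemma}\label{Doeblin}
Consider one of the three families above. Suppose that, for every sequence in it
and all $x,y$, some state is occupied at some common time $n'\leq n$ with
probability at least $\epsilon$ both from $x$ and from $y$. Then the merging time
is at most $n\lceil1/\epsilon\rceil$.
\end{mylemma}

\begin{proof}
Total variation distance does not increase with time, so every block of $n$
matrices has $\delta\leq1-\epsilon$. Now use submultiplicativity.
\end{proof}

\begin{mycor}\label{ConUpper}
With $n=\lfloor N^2/2\rfloor+2N$, we have
$\tcon(A,\gamma)\leq n\lceil(\gamma a)^{-n}\rceil$.
\end{mycor}

\begin{proof}
From each of the two states, walk $N$ steps so as to enter the closed class, and
then apply Theorem~\ref{AKthm}. Each step has probability at least $\gamma a$.
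\end{proof}

\section{Slowly Merging Chains}

\subsection{Homogeneous and $\gamma$-controlled perturbations}

The homogeneous lower bound comes from the familiar chain of success runs.

\begin{myprop}\label{HomLower}
For each $N$ there is an $A$ with $a=1/2$ such that
$\thom(A,\gamma)\geq\frac12(2/\gamma)^{N-1}$ for all $\gamma$.
\end{myprop}

\begin{proof}
On $\{1,\ldots,N\}$, let $N$ be absorbing, and let $x<N$ jump to $x+1$ or to $1$
with equal probability. Let $B\sim_\gamma A$ give these jumps the probabilities
$\gamma/2$ and $1-\gamma/2$. From $1$, absorption by time $n$ has probability at
most $n(\gamma/2)^{N-1}$. Hence $\delta(B^n)\geq1-n(\gamma/2)^{N-1}$.
\end{proof}

A time-dependent chain can store information in the difference between the time
and its position. We exploit this on digraphs with two coprime cycle lengths,
related to the Wielandt graph which is extremal in \cite{AK}. Perturbations which
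travel with time were studied, for other purposes, by Saloff-Coste and
Z\'u\~niga \cite{SZwave}.

\begin{myprop}\label{ConLower}
Let $4\leq p<N$ with $N\equiv1\pmod p$, and let $h=\lfloor p/2\rfloor$. There is
an $A$ on $N$ states such that, for every $\gamma$, some sequence
$B_t\succeq_\gamma A$ of period $p$ has merging time at least
$\frac14\gamma^{-(h-1)N-1}$. In particular,
$k_{\mathrm{con}}(N)\geq N^2/2-O(N)$.
\end{myprop}

\begin{proof}
Let $A$ be simple random walk on the directed cycle $0\to1\to\cdots\to N-1\to0$
with the extra edge $p-1\to0$. Call $t-X_t\bmod p\in\{0,\ldots,p-1\}$ the phase.
The edge $N-1\to0$ adds $1$ to the phase, and all other edges preserve it.

Under $B_t$, the chain follows $A$ with probability $\gamma$. Otherwise it is
reset to a state in $\{0,\ldots,p-1\}$, chosen so that the new phase is $0$ if
the old phase was less than $h$, and $h$ otherwise.

Start with phase $0$ or $h$. To pass between the sets of phases
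$\{0,\ldots,h-1\}$ and $\{h,\ldots,p-1\}$, the chain must use the edge $N-1\to0$
at least $h$ times without a reset. This needs $(h-1)N+1$ consecutive steps
following $A$. A union bound over the start of this run gives
$\delta(B_{n-1}\cdots B_0)\geq1-2n\gamma^{(h-1)N+1}$. For the last statement,
take $p=N-1$.
\end{proof}

\subsection{$\gamma$-balanced perturbations}

When $B_t\sim_\gamma A$, resets of this kind are forbidden, and the restoring
force must act along the edges of $A$.

\begin{mythm}\label{BalLower}
Let $p\geq7$, $N\in\{2p-1,2p\}$ and $h=\lfloor(p-1)/2\rfloor$. There is a
uniformly ergodic simple random walk $A$, on a digraph with $N$ vertices and
out-degrees at most two, with the following property. Put
$$\kappa=\frac{\gamma}{2-\gamma},\qquad
\zeta=\big(2+p^2\log(1/\kappa)\big)\kappa^p.$$
If $\zeta\leq1/e$, then some periodic sequence $B_t\sim_\gamma A$ has merging
time at least $\frac18\zeta^{-(h-2)}$.
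\end{mythm}

\begin{proof}
Take the states $-(p-1),\ldots,p-1$. A state $x<0$ has the single edge
$x\to x+1$. A state $x\geq0$ has a \textit{back} edge to $x+1-p$ and a
\textit{forward} edge to $x+1$, except that the forward edge from $p-1$ leads to
$-(p-1)$. If $N=2p$, add a transient state $-p$ with the edge $-p\to-p+1$.

Let $s_0<s_1<\cdots$ be the times of the visits to $0$. Then $s_{k+1}-s_k=2p-1$
if the chain takes $p$ forward edges in succession, and $s_{k+1}-s_k=p$
otherwise. These lengths are coprime, so $A$ is uniformly ergodic. If
$X_0\leq0$, then $t-X_t$ is always one of the $s_k$. It is the latest visit if
$X_t\geq0$, and the next visit if $X_t<0$.

Set $u=(1-\gamma/2)^p$ and $w=(\gamma/2)^p=u\kappa^p$, and let
$$m=\big\lceil u^{-1}p^2\log(1/\kappa)\big\rceil,\qquad
P=(m+2)p-1,\qquad H=(m+2)h.$$
Define $\phi(s)=-(m+2)s\in\Z_P$, so that $\phi(p)=-1$ and $\phi(2p-1)=m$. As
$2H\leq P$, the set $I=\{-m,\ldots,H-m-1\}$ and its translate $I-H$ are disjoint
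in $\Z_P$. Let $r:\Z_P\to(0,1)$ equal $1-\gamma/2$ on $\{-m,\ldots,-1\}$ and on
the translate of this set by $-H$, and let $r=\gamma/2$ elsewhere.

Under $B_t$, a state $x\geq0$ takes its forward edge with probability
$r(\phi(t-x))$. This sequence has period $P$. Since $\gamma$ and $2-\gamma$ both
lie in $[\gamma,\gamma^{-1}]$, we have $B_t\sim_\gamma A$. All the forward
probabilities met between $s_k$ and $s_{k+1}$ equal $r(\phi(s_k))$. Hence
$J_k:=\phi(s_k)$ is a Markov chain which moves by $+m$ with probability
$r(J_k)^p\in\{u,w\}$, and by $-1$ otherwise.

Start from $X_0=0$, so that $J_0=0$, and regard $J$ as integer-valued until it
leaves $I$. To leave on the left, it must make $m$ consecutive downward steps
after its last visit to $-1$. For a given index of that visit, this has
probability at most
$$(1-u)^m\leq e^{-um}\leq\kappa^{p^2}\leq\zeta^{h-2}.$$

To leave on the right, it must rise from a point of $\{0,\ldots,m-1\}$ to at
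least $H-m$ without becoming negative. This is a rise of at least $m(h-2)$. Put
$z=1/((m+1)w)$. The definition of $m$ gives $1/z\leq\zeta\leq1/e$, so
$$wz+(1-w)z^{-1/m}\leq\frac1{m+1}+e^{-1/m}\leq1.$$
Thus $z^{J_k/m}$ is a supermartingale while $J$ stays in $\{0,\ldots,H-m-1\}$.
For a given starting index, the rise therefore has probability at most
$z^{-(h-2)}\leq\zeta^{h-2}$.

We have $n-X_n=s_k$ for some $k\leq n$. By a union bound, $\phi(n-X_n)\in I$ with
probability at least $1-2n\zeta^{h-2}$. If instead $X_0=-h$, then $J_0=-H$, and
the same estimate holds with $I-H$ in place of $I$. Hence
$\delta(B_{n-1}\cdots B_0)\geq1-4n\zeta^{h-2}$.
\end{proof}

\begin{mycor}\label{FixedGamma}
We have $k_{\mathrm{bal}}(N)\geq N^2/8-O(N)$. Moreover, for each fixed
$\gamma\in(0,1)$, the walks of Theorem~\ref{BalLower} satisfy
$$\log\tbal(A,\gamma)\geq\frac{N^2}{8}\log\frac{2-\gamma}{\gamma}
-O_\gamma(N\log N).$$
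\end{mycor}

\begin{proof}
As $\gamma\to0$ with $p$ fixed, $\log\zeta/\log\gamma\to p$. For fixed $\gamma$,
$\log(1/\zeta)=p\log(1/\kappa)-O_\gamma(\log p)$. In both cases use
$p(h-2)=N^2/8-O(N)$.
\end{proof}

\section{Uniform Estimates for Balanced Perturbations}

The purpose of this section is to show that no choice of $A$ improves the
constant $1/8$.

\subsection{Guided walks}

\begin{mythm}\label{BalUpper}
There is an absolute constant $c$ such that, for every uniformly ergodic $A$ on
$N$ states and some finite $c_A$,
$$\tbal(A,\gamma)\leq c_A\,\gamma^{-N^2/8-cN}
\quad\text{for all }\gamma\in(0,1).$$
\end{mythm}

Two walks may need about $N^2/2$ steps to meet, but only their unlikely steps
contribute to the exponent. The next definition counts these steps.

\begin{mydef}
A \textit{guide} on a digraph assigns to each vertex $x$ and time $t$ an
out-neighbour $\sigma_t(x)$. The \textit{cost} of a walk $(x_t)$ is the number of
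times $t$ at which $x_{t+1}\neq\sigma_t(x_t)$.
\end{mydef}

\begin{myprop}\label{Meet}
Given a primitive digraph on $N$ vertices, a guide, and vertices $x,y$, there are
walks from $x$ and $y$, starting at time $0$, which have the same length $O(N^2)$
and the same endpoint, and which each cost at most $N^2/8+O(N)$.
\end{myprop}

We prepare the proof with four lemmas. Throughout, the digraph is primitive, $p$
is its girth, and $C$ is a cycle of length $p$, with vertices labelled in order
by $\Z_p$.

\subsection{Branching vertices and steering}

Call a vertex \textit{branching} if its out-degree is at least two. Only steps
from branching vertices can cost anything.

An \textit{ear} is a walk from $x\in C$ to $r\in C$ whose interior consists of
$i\geq1$ distinct vertices outside $C$. Writing $r=x+1+s$ with $0\leq s<p$, we
say that the ear \textit{skips} $x+1,\ldots,x+s$. Together with the arc of $C$
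from $r$ to $x$, it forms an \textit{ear cycle} of length $p+i-s$. By minimality
of $p$, we have $s\leq i$, and the only edges between vertices of $C$ are those
of $C$ itself.

\begin{mylemma}\label{Branching}
Suppose that there are at most $11$ different cycle lengths. If $\Gamma$ is $C$
or an ear cycle, then $\Gamma$ has at most $|\Gamma|+N-2p+11$ branching vertices.
\end{mylemma}

\begin{proof}
Give each vertex $z\notin C$ a successor, following the ear if $z\in\Gamma$, and
following a shortest path to $C\cup\Gamma$ otherwise. Iterating successors from
$z$, we first reach $C$ at some vertex $r(z)$, after $i(z)$ steps. Let
$\pi(z)=r(z)-i(z)\in\Z_p$. If the interior of an ear follows successors, then
$\pi$ takes the values $r-i,\ldots,r-1$ on it. Since $s\leq i$, every vertex
skipped by such an ear is a value of $\pi$.

Let $U$ be the set of $x\in C$ for which $x+1$ is not a value of $\pi$. Then
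$|U|\geq p-(N-p)$. If $x\in U$ is branching, take an edge from $x$ which leaves
$C$, and then follow successors. The resulting ear cannot skip $x+1$, so it ends
at $x+1$. Ears obtained in this way from different $x$ have different endpoints,
and hence disjoint interiors. Substituting them one at a time for the edges
$x\to x+1$ gives cycles of strictly increasing length. So at most $10$ vertices
of $U$ are branching.

Finally, only the last vertex skipped by the ear of $\Gamma$ can belong to $U$.
Hence $\Gamma$ contains at least $2p-N-11$ vertices which are not branching.
\end{proof}

The next lemma uses the attractor construction from the theory of games on
graphs.

\begin{mylemma}\label{Steer}
Let $E$ be a nonempty set of edges, and suppose that every cycle avoiding $E$ has
length at least $\ell$, where $\ell\leq N$. There is a subgraph, each cycle of
which contains an edge of $E$, with the following property. For any guide and
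from any vertex and time, some walk in the subgraph ends with its first edge in
$E$ and costs at most $N-\ell+1$.
\end{mylemma}

\begin{proof}
We mark the vertices in stages. At each stage, call an edge admissible if it
belongs to $E$ or leads to a vertex marked at an earlier stage. If some unmarked
vertex has only admissible out-edges, mark it, and call the stage free. Otherwise
mark every unmarked vertex which has an admissible out-edge, and call the stage
paid. By strong connectivity, each stage marks at least one vertex. The subgraph
retains those out-edges of each vertex which were admissible when it was marked.
Every retained edge outside $E$ leads to an earlier stage, so every cycle of the
subgraph contains an edge of $E$.

At the start of the last paid stage, if there is one, every unmarked vertex has
an edge outside $E$ to an unmarked vertex. The unmarked vertices then contain a
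cycle avoiding $E$, so at most $N-\ell$ vertices are marked. Hence there are at
most $N-\ell+1$ paid stages.

Now follow the guide at vertices marked in free stages, and any retained edge at
other vertices. The walk visits each stage at most once before it uses an edge of
$E$.
\end{proof}

\subsection{Cycle lengths}

Let $S\subset\Z_p$ be the set of nonzero residues of cycle lengths. By
primitivity, $S$ generates $\Z_p$. Let $d=|S\cup(-S)|$, and let $D$ be the
diameter of the Cayley graph of $\Z_p$ with generators $S\cup(-S)$.

\begin{mylemma}\label{Cayley}
If $d\geq3$ then $D\leq p/4+1$. If $d\geq11$ then $D\leq p/8+1$.
\end{mylemma}

\begin{proof}
By a theorem of Mader and Watkins (see \cite[Theorem 3.4.2]{GR}), every vertex
cut of a connected vertex-transitive graph of degree $d$ has at least $2(d+1)/3$
vertices. The spheres about $0$ of radii $1,\ldots,D-1$ are cuts. If $d\geq11$,
this gives $p\geq2+8(D-1)$. If $d\geq3$, each of these spheres has at least three
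elements. Each is closed under negation, so has even size unless it contains
$p/2$. Hence $p\geq2+4(D-1)-1$.
\end{proof}

\begin{mylemma}\label{Weights}
Suppose that $p>10$, and that every cycle length is either a multiple of $p$ or
equal to $q$, where $q>N/2$ is coprime to $p$. Then there are nonnegative integer
edge weights $(\alpha,\beta)$ whose totals are $(1,0)$ on each cycle of length
$q$, and $(0,j)$ on each cycle of length $jp$.
\end{mylemma}

\begin{proof}
For a closed walk $W$ with $|W|\leq3N$, let $\nu(W)$ be the number of cycles of
length $q$ in a decomposition of $W$ into cycles. Then $0\leq\nu(W)\leq5$ and
$q\nu(W)\equiv|W|\pmod p$, so $\nu(W)$ does not depend on the decomposition.

Fix a vertex $o$, and for each $x$ fix paths $U_x$ from $o$ to $x$ and $V_x$ from
$x$ to $o$. For an edge $e=(x,y)$, put
$\alpha_0(e)=\nu(U_xeV_y)-\nu(U_xV_x)$. For any walk $W$ from $o$ to $x$ with
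$|W|<2N$, we have
$$\nu(WeV_y)-\nu(WV_x)=\alpha_0(e).$$
Indeed, both sides lie in $[-5,5]$, and after multiplication by $q$ both are
congruent to $1+|V_y|-|V_x|$ modulo $p$. Summing this identity along a cycle
$\Gamma$ through $x$ gives
$$\alpha_0(\Gamma)=\nu(U_x\Gamma V_x)-\nu(U_xV_x)=\nu(\Gamma).$$
The integers $\beta_0(e)=(1+|V_y|-|V_x|-q\alpha_0(e))/p$ then satisfy
$\beta_0(\Gamma)=(|\Gamma|-q\nu(\Gamma))/p$. So $(\alpha_0,\beta_0)$ has the
required totals.

To make the weights nonnegative, we use the usual shortest path potential. No
cycle has negative weight, so the least $\alpha_0$-weight $\mu(x)$ of a walk from
$o$ to $x$ is finite. The weights
$\alpha(e)=\alpha_0(e)+\mu(x)-\mu(y)\geq0$ have the same totals on cycles. Treat
$\beta_0$ in the same way.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Meet}]
The cost of a walk is at most its length. Theorem~\ref{AKthm} therefore covers
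the cases $N<48$ and $p\leq N/4$. Assume that $N\geq48$ and $p>N/4$.

A maximal family of vertex-disjoint cycles has at most three members, and every
cycle meets one of them. Joining them by paths, we obtain walks $W_x$ and $W_y$
from $x$ and $y$ to a common vertex, each of length at most $5N$ and each meeting
every cycle. We may insert any cycles into either walk. Once the two lengths are
congruent modulo $p$, we \textit{pad} the shorter walk with copies of $C$ to make
them equal. If $d\leq2$, then $S$ is $\{g,-g\}$ or $\{g\}$ for a generator $g$ of
$\Z_p$. So there are three cases.

\medskip
\noindent\textit{Case 1: $d\geq3$.} We can make the lengths congruent by
inserting $m_1$ cycles into $W_x$ and $m_2$ into $W_y$, where $m_1+m_2\leq D$.
After padding, the common length is at most $ND+5N$. By Lemma~\ref{Cayley}, this
suffices if $d\geq11$ or $p\leq N/2$.

Otherwise $d\leq10$ and all cycle lengths lie in $[p,2p)$, so there are at most
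$11$ of them. By Lemma~\ref{Branching}, $C$ has at most $b:=N-p+11$ branching
vertices. As only $N-p$ vertices lie outside $C$, any cycle has at most $2b$. The
first walk is padded with at most $(m_2N+5N)/p\leq2m_2+10$ copies of $C$. Its
cost is thus at most
$$5N+2bm_1+b(2m_2+10)\leq\frac{p(N-p)}2+O(N)\leq\frac{N^2}8+O(N).$$
The second walk is treated in the same way.

\medskip
\noindent\textit{Case 2: $S=\{g,-g\}$.} Exchanging $x$ and $y$ if necessary,
write $|W_y|-|W_x|\equiv kg$ with $0\leq k\leq p/2$. Take cycles
$\Gamma_1,\Gamma_2$ with lengths $\ell_1\equiv g$ and $\ell_2\equiv-g$. Whenever
$m_1+m_2=k$, inserting $m_1$ copies of $\Gamma_1$ into $W_x$ and $m_2$ copies of
$\Gamma_2$ into $W_y$ makes the lengths congruent. If $p\leq N/2+1$, choose
$m_1,m_2\leq p/4+1$. The common length is then at most $N^2/8+O(N)$.

Suppose that $p>N/2+1$. Then the only cycle lengths are $p,\ell_1,\ell_2$, and
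$\ell_1+\ell_2=3p$. In particular, $p\leq2N/3$. We claim that $\Gamma_1$ may be
taken to be an ear cycle. It meets $C$, so it consists of edges of $C$ and at
most $N-p$ ears, and its residue is the sum of the residues of the corresponding
ear cycles. If none of these were $g$, we would have $g\equiv-jg$ for some
$0\leq j\leq N-p$. Then $p$ would divide $j+1$, which is impossible as
$N-p+1<p$. This proves the claim, and the same argument applies to $\Gamma_2$.

Let $m_1$ be an integer nearest to $k\ell_2/(3p)$, and let $m_2=k-m_1$. Then
$m_1\leq\ell_2/6+1$, $m_2\leq\ell_1/6+1$ and $|m_1\ell_1-m_2\ell_2|\leq N$, so
the padding has length $O(N)$. By Lemma~\ref{Branching} and the
arithmetic--geometric mean inequality, the first walk costs at most
$$\frac{\ell_2(\ell_1+N-2p)}6+O(N)\leq\frac{(N+p)^2}{24}+O(N)
\leq\frac{25N^2}{216}+O(N).$$
The same holds for the second walk, and $25/216<1/8$.

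\medskip
\noindent\textit{Case 3: $S=\{g\}$.} Let $C'$ be a shortest cycle among those
whose length is not divisible by $p$, and let $q=|C'|$. Then $q>p$, and $q$ is
coprime to $p$. Inserting at most $p/2$ copies of $C'$ into one of the walks
makes the lengths congruent. If $p+q\leq N$, the common length is at most
$pq/2+5N\leq N^2/8+5N$.

Suppose that $p+q>N$. Then $q>N/2$, the cycles $C$ and $C'$ share a vertex $o$,
and every cycle has length $q$, $p$, $2p$ or $3p$. Take the weights of
Lemma~\ref{Weights}. Every closed walk satisfies
\begin{equation}\label{eq:Length}
|W|=q\,\alpha(W)+p\,\beta(W).
\end{equation}
Each edge lies on a cycle, so both its weights are at most $3$. Each path extends
to a closed walk of length less than $2N<8p$, so both its weights are at most
$7$.

Fix $j\geq0$, and start from $o$ at any time. Apply Lemma~\ref{Steer} with
$E=\{e:\alpha(e)>0\}$ and $\ell=p$ repeatedly, until the total $\alpha$-weight is
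at least $j$. This takes at most $j$ applications. The walk so far decomposes
into a path and some cycles. Each of these cycles contains an edge of $E$, and so
has $\beta=0$. Return to $o$ along a path. The resulting closed walk has
$j\leq\alpha\leq j+9$ and $\beta\leq14$. Append at most $28$ copies of $C$ and
$C'$ to make its weights exactly $(j+14,14)$. By (\ref{eq:Length}), we have a
closed walk at $o$ with
\begin{equation}\label{eq:First}
\text{length }jq+14(p+q),\qquad\text{cost at most }j(N-p+1)+29N.
\end{equation}
Now repeat the construction with $E=\{e:\beta(e)>0\}$. Cycles avoiding $E$ have
length $q$, and all other cycles have $\alpha=0$. For any $j'\geq0$, we obtain a
closed walk at $o$ with
\begin{equation}\label{eq:Second}
\text{length }j'p+14(p+q),\qquad\text{cost at most }j'(N-q+1)+29N.
\end{equation}

Take paths from $x$ and $y$ to $o$, of lengths $t_1,t_2<N$. Exchanging $x$ and
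$y$ if necessary, we can write $t_1+jq=t_2+j'p$ with integers $0\leq j\leq p/2$
and $j'\leq q/2+4$. If $j'<0$, extend the first path by $j$ copies of $C'$ and
$|j'|$ copies of $C$, so that both walks have length $t_2$. Otherwise extend the
two paths by (\ref{eq:First}) and (\ref{eq:Second}) respectively. The lengths
agree, and the costs are at most $p(N-p)/2+O(N)$ and $q(N-q)/2+O(N)$. Both are at
most $N^2/8+O(N)$.

\medskip
In every case the walks have length $O(N^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{BalUpper}]
Given $B_t\sim_\gamma A$, let $\sigma_t(x)$ be a most likely successor of $x$
under $B_t$. As $A\geq\gamma B_t$, this is a guide on the digraph of $A$. A walk
of length at most $n$ and cost at most $k$ has probability at least
$N^{-n}(\gamma a)^k$. From any two states, walk $N$ steps so as to enter the
closed class, and apply Proposition~\ref{Meet} there with the shifted guide. The
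hypothesis of Lemma~\ref{Doeblin} then holds with $\epsilon=N^{-n}(\gamma a)^k$,
where $n=O(N^2)$ and $k=N^2/8+O(N)$.
\end{proof}

\section{Ergodic BSDEs}

\subsection{Periodic drivers}

For a Markovian driver $f(x,t,z)$, define $F_t:\Reals^N\to\Reals^N$ by
$$F_t(z)(x)=f(x,t,z)+z^{\ast}Ax.$$
The finite horizon BSDE is solved by $Y_t=v_t(X_t)$ and $Z_t=v_{t+1}$, where
$v_t=F_t(v_{t+1})$; see \cite[Lemma 1.7]{AC}. Similarly, these processes solve
(\ref{eq:EBSDE}) with driver $f(X_u,u,Z_u)$, from every initial state and time,
precisely when
\begin{equation}\label{eq:Vector}
v_t+\lambda\one=F_t(v_{t+1})\quad\text{for all }t\geq0.
\end{equation}

The driver is \textit{$\gamma$-balanced} if, for all $t,z,z'$, there is a
transition matrix $B\sim_\gamma A$ such that
\begin{equation}\label{eq:Linearise}
F_t(z)-F_t(z')=B^{\ast}(z-z').
\end{equation}
This is \cite[Definition 2.8]{AC}, imposed at every state. If only
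$B\succeq_\gamma A$ is required, we call the driver \textit{$\gamma$-controlled}.
In either case $F_t$ commutes with the addition of constants.

\begin{mythm}\label{Periodic}
Let $\tau=\tbal(A,\gamma)$. If $f$ is Markovian, $\gamma$-balanced and periodic
in $t$, with $|f(x,t,0)|\leq1$, then (\ref{eq:Vector}) has a periodic solution,
and every periodic solution satisfies $\spn(v_t)\leq4\tau$. Conversely, there is
such a driver, affine in $z$, for which every solution satisfies
$\sup_t\spn(v_t)\geq\tau/2$.
\end{mythm}

\begin{proof}
Let $P$ be the period, and let $\Phi=F_0\circ\cdots\circ F_{P-1}$. By
(\ref{eq:Linearise}), $\Phi^\tau$ is a contraction of $\Reals^N/\Reals\one$ in
the span norm. Hence $\Phi(v_0)=v_0+P\lambda\one$ for some $v_0$ and $\lambda$.
Setting $v_P=v_0$ and using (\ref{eq:Vector}) gives a periodic solution.

By (\ref{eq:Linearise}), $\spn(F_t(z))\leq\spn(z)+2$. So
$F_t\circ\cdots\circ F_{t+\tau-1}(0)$ has span at most $2\tau$, and every
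solution satisfies
$$\spn(v_t)\leq2\tau+\tfrac12\spn(v_{t+\tau}).$$
For a periodic solution, take the maximum over $t$.

For the converse, choose $B_t\sim_\gamma A$ and states $x,y$ such that the laws
of the chains from $x$ and $y$ are more than $1/2$ apart at time $\tau-1$, and
hence at all earlier times. For $t<\tau$, there is then a function $L_t$ with
values $\pm1$ such that $\mathbb{E}_xL_t(X_t)-\mathbb{E}_yL_t(X_t)>1$. Let
$F_t(z)=L_t+B_t^{\ast}z$ for $0\leq t<\tau$, and extend with period $\tau$.
Iterating (\ref{eq:Vector}) gives $v_0(x)-v_0(y)\geq\tau-\spn(v_\tau)$.
\end{proof}

Thus the best bound on the span of solutions, uniformly over periodic drivers,
has worst-case exponent $N^2/8+O(N)$. The affine driver above is the Hamiltonian
of a control problem with a single control, so the lower bound already applies to
the periodic control problems of \cite[Remark 5.3]{AC}.

\subsection{Time-homogeneous drivers}

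Suppose now that $F_t=F$ does not depend on $t$. Along a finite horizon solution,
the matrices in (\ref{eq:Linearise}) still vary with time. By Section 2, an
argument which treats them as an arbitrary sequence cannot give a linear
exponent. Nevertheless we have the following.

\begin{mythm}\label{Nonlinear}
Let $f$ be Markovian, $\gamma$-controlled and independent of $t$, and put
$$n_{\ast}=\big\lceil10^4N^9(\gamma a)^{-(N-1)}\big\rceil.$$
There are $v$ and $\lambda$ with $F(v)=v+\lambda\one$, and for every terminal
condition $\varphi\in\Reals^N$ and every $n\geq0$,
$$\spn\big(F^n(\varphi)-v\big)\leq2^{-\lfloor n/n_{\ast}\rfloor}
\spn(\varphi-v).$$
\end{mythm}

We shall compare the solution with its own time shifts. This idea is borrowed
from the treatment of averaged nonexpansive maps by Ishikawa \cite{Ish} and by
Goebel and Kirk \cite{GK}; see also Lins \cite{Lins} for order-preserving maps.
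Here a single cycle of $A$ at a time takes the place of averaging with the
identity.

Call $(g_n)_{n\geq0}$ an \textit{averaging sequence} if
$g_{n+1}=B_n^{\ast}g_n$ with $B_n\succeq_\gamma A$. Its maximum is nonincreasing
and its minimum is nondecreasing. Fix $\xi>0$ and a \textit{window} of times
$[n_0,n_0+2N^2]$. Say that $g$ is \textit{flat} if its maximum falls by at most
$\xi(\gamma a)^{N-1}$ across the window. Say that $(n,y)$ is \textit{high} if $n$
is in the window and $g_n(y)\geq\max g_{n_0}-\xi$.

\begin{mylemma}\label{High}
Let $g$ be a flat averaging sequence.
\begin{enumerate}[(i)]
\item If $o$ is in the closed class of $A$, then any $N$ consecutive times in the
window include an $n$ for which $(n,o)$ is high.
\item If the closed class has a cycle of length $c$, then $(n,y)$ and $(n+c,y)$
are both high for some $n$ and $y$.
\end{enumerate}
\end{mylemma}

\begin{proof}
For $n$ in the window, let $e_n=\max g_{n_0}-g_n\geq0$, and let $x_n$ maximise
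$g_n$. Then $e_n(x_n)\leq\xi(\gamma a)^{N-1}$. Also
$e_{n+1}(x)\geq\gamma a\,e_n(y)$ for every edge $x\to y$. So if a walk of length
$j\leq N-1$ leads from $x_n$ to $y$, and $n-j\geq n_0$, then $(n-j,y)$ is high.
This proves (i).

For (ii), label the cycle in order by $\Z_c$, and let $n_0+N\leq n\leq n_0+N+c$.
From $x_n$ we can reach the cycle within $N-c$ steps and then follow it. Hence
there is a $\theta_n\in\Z_c$ such that $(t,\theta_n-t)$ is high whenever
$n-N+1\leq t\leq n-N+c$. There are $c+1$ values of $n$, so
$\theta_n=\theta_{n'}$ for some $n<n'\leq n+c$. The time $t=n-N+1$ is in the
range belonging to $n$, and $t+c$ is in the range belonging to $n'$. The vertex
$\theta_n-t$ is high at both times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Nonlinear}]
By Corollary~\ref{ConUpper}, some power of $F$ contracts $\Reals^N/\Reals\one$,
which gives $v$ and $\lambda$. It is enough to show that the span of
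$w_n=F^n(\varphi)-v-n\lambda\one$ is halved by time $n_{\ast}$.

By (\ref{eq:Linearise}), the sequences $(w_n)$, $(-w_n)$ and $(w_{n+m}-w_n)$, for
each $m\geq0$, are averaging. The last assertion uses the fact that $F$ does not
depend on time. If $\spn(w_0)=0$ there is nothing to prove. Otherwise, shift and
rescale the whole sequence so that $\min w_0=0$ and $\max w_0=1$. Then
$0\leq w_n\leq1$. Evaluating at a minimiser of $w_n$ shows that
$\max(w_{n+m}-w_n)\in[0,1]$.

Let $K=16N^2$ and $\xi=K^{-2}$. Consider $(w_n)$, $(-w_n)$, and the differences
with $1\leq m\leq KN$. Over all time, their maxima fall by at most
$KN+2\leq17N^3$ in total. Dividing time into consecutive windows, we find one in
which they are all flat, with
$$n_0\leq2N^2\cdot17N^3\cdot K^2(\gamma a)^{-(N-1)}\leq n_{\ast}.$$

Put $\Delta(m)=\max(w_{n_0+m}-w_{n_0})$. Then $w_{n+m}-w_n\leq\Delta(m)$ for all
$n\geq n_0$. In particular $\Delta$ is subadditive, and $\Delta(0)=0$.

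Let $c$ be a cycle length of the closed class, and let $m=kc$ with $1\leq k<K$.
Applying Lemma~\ref{High}(ii) to $(w_{n+m}-w_n)$, we find $n$ and $y$ such that
\begin{align*}
2\Delta(m)-2\xi&\leq(w_{n+m}-w_n)(y)+(w_{n+m+c}-w_{n+c})(y)\\
&=(w_{n+m+c}-w_n)(y)+(w_{n+m}-w_{n+c})(y)\\
&\leq\Delta(m+c)+\Delta(m-c).
\end{align*}
By induction, $\Delta((k+1)c)-\Delta(kc)\geq\Delta(c)-2k\xi$ for $0\leq k<K$.
Summing gives $1\geq\Delta(Kc)\geq K\Delta(c)-K^2\xi$, so that
$\Delta(c)\leq2/K$.

Every integer $m\geq N^2$ is a sum of cycle lengths of the closed class. Indeed,
these lengths have greatest common divisor $1$, so every residue modulo the
smallest of them is represented by a sum of fewer than $N$ of them. By
subadditivity,
$$\Delta(m)\leq2m/K\leq1/4\quad\text{for }N^2\leq m\leq2N^2.$$

Fix $o$ in the closed class. By Lemma~\ref{High}(i), there is an
$n\in[n_0,n_0+N-1]$ with $w_n(o)\leq\min w_{n_0}+\xi$. Since
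$N^2+2N-2\leq2N^2$, the same lemma gives an $m\in[N^2,N^2+N-1]$ with
$w_{n+m}(o)\geq\max w_{n_0}-\xi$. Therefore
$$\spn(w_{n_{\ast}})\leq\spn(w_{n_0})\leq\Delta(m)+2\xi\leq1/2.\qedhere$$
\end{proof}

\begin{mycor}\label{HomUpper}
We have $\thom(A,\gamma)\leq\lceil10^4N^9(\gamma a)^{-(N-1)}\rceil$.
\end{mycor}

\begin{proof}
Apply Theorem~\ref{Nonlinear} to $F=B^{\ast}$, for which we may take $v=0$.
\end{proof}

This completes the proof of Theorem~\ref{Main}. For the chain of
Proposition~\ref{HomLower}, Theorem~\ref{Nonlinear} and its corollary are sharp
up to a factor polynomial in $N$, for every $\gamma$.

\begin{myremark}
Taking $B=A$ and letting $\gamma\to1$ bounds the mixing time of $A$ by
$O(N^9a^{-(N-1)})$. This lowers the exponent $12N$ of \cite{CP} to $N-1$, with a
larger polynomial factor.
\end{myremark}

\begin{myremark}
If $B_t\succeq_\gamma A$ has period $P$, then
$B_{P-1}\cdots B_0\succeq_{\gamma^P}A^P$. By Corollary~\ref{HomUpper}, such
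sequences have exponent at most $P(N-1)$. A quadratic exponent therefore needs a
period of order at least $N$. For $4\leq P<N$ with $P$ dividing $N-1$,
Proposition~\ref{ConLower} shows that the order $PN$ is attained.
\end{myremark}

\section{Conclusion}

With $R$ held fixed, the worst-case rate in the ergodicity estimate of Allan and
Cohen is of order $\gamma^{N-1}$. The same order governs the convergence of
finite horizon BSDEs for time-independent Markovian $\gamma$-balanced drivers.
Once the perturbation may depend on time, the exponent rises to $N^2/8+O(N)$
under two-sided bounds, and to $N^2/2+O(N)$ under the one-sided bound. The
two-sided exponent is also the worst-case exponent for the span of solutions to
periodic Ergodic BSDEs.

We have not determined the linear terms in the two quadratic exponents. The
period in Theorem~\ref{BalLower} is long and depends on $\gamma$, and we do not
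know whether the constant $1/8$ can be reached with a period of order $N$.

\end{document}
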